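# Iterated-Logarithm Learning Rates for Coefficient Regularized Classification with a Fixed Gaussian Kernel and Arbitrary Centres

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the hinge loss, a hypothesis on the Bayes rule alone gives coefficient regularized classification a polynomial learning rate once the centres are suitably chosen. We determine how far this extends to other normalized losses of polynomial growth, for a Gaussian kernel of fixed width on an interval and two classes separated by a gap. Suppose that the bound $\eta<1/2$ on the label noise exceeds an explicit threshold, which is zero for differentiable losses. Then the worst-case excess misclassification error from $m$ samples, with the best centres and regularization parameter, has exact order $1/\log^*m$, where $\log^*$ is the iterated logarithm. For the least square loss with no noise condition the exact order is $\log(\log^*m)/\log^*m$. Each lower bound uses one distribution for each $m$, and holds simultaneously for all centres in the interval and all positive regularization parameters. At or below the threshold a polynomial rate is attainable.

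**Key–Words:** Coefficient regularization, classification, convex loss, Gaussian kernel, choice of centres, lower bounds, learning rates.

## 1 Introduction

This paper asks how fast coefficient regularized classification can learn when the Bayes rule is simple and the regression function is not assumed to be smooth.

Let $X=[-1,1]$, and let $\rho$ be a probability distribution on $X\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=E(w|x)$. Put $\operatorname{sgn}(0)=1$. If $f_c$ is a Bayes rule, the excess misclassification error of $f:X\to\mathbb R$ is

$$\Delta(f)=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X. \tag{1}$$

Let $z=\{(x_i,w_i)\}_{i=1}^m$ be an independent sample from $\rho$. We write $\rho_z$ for the empirical distribution and also for its marginal on $X$. For a loss $V$ put $\mathcal E(f)=\int V(wf(x))\,d\rho$ and $\mathcal E_z(f)=\int V(wf(x))\,d\rho_z$.

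Fix $\sigma>0$, and let $K(x,y)=e^{-(x-y)^2/(2\sigma^2)}$, with reproducing kernel Hilbert space $\mathcal H_K$. The Tikhonov scheme is

$$\min_{f\in\mathcal H_K}\ \mathcal E_z(f)+\lambda\|f\|_K^2. \tag{2}$$

For centres $y_1,\dots,y_m\in X$, the coefficient regularized scheme (see [12, 17]) is

$$\min_{\alpha\in\mathbb R^m}\ \mathcal E_z(f_\alpha)+\lambda m\sum_j\alpha_j^2,\qquad f_\alpha=\sum_j\alpha_jK(\cdot,y_j). \tag{3}$$

Sheng and Xiang [12] bounded the error of (3), for general bounded kernels, through a $K$-functional. Their explicit rates use centres that may depend on $\rho$. For the hinge loss they obtain $O(m^{-1/4})$ when $f_c$ lies in the range of the integral operator of $K$. For the least square loss they obtain $O(m^{-1/6})$, but the hypothesis is now placed on $f_\rho$.

Only the sign of $f_\rho$ has to be learned. One may therefore hope that well chosen centres make a hypothesis on $f_c$ sufficient for every loss. We test this on the simplest Bayes rule.

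**Definition 1.** *For $0<\gamma<1$ and $0\le\eta\le1/2$, the class $\mathcal P(\gamma,\eta)$ consists of the distributions with $\rho_X$ supported in $X_\gamma=\{x\in X:|x|\ge\gamma\}$ and $\rho(w\ne\operatorname{sgn}x\,|\,x)\le\eta$.*

On this class we take $f_c(x)=\operatorname{sgn}x$. The value $\eta=1/2$ means that there is no noise condition. The gap takes the place of the range condition on $f_c$ in [12], which a continuous kernel on an interval can meet only for constant $f_c$.

**Definition 2.** *A convex loss $V:\mathbb R\to[0,\infty)$ is normalized if $V'(0)$ exists and is negative and the smallest zero of $V$ is $1$. It has polynomial growth if $V(t)\le C(1+|t|)^q$ for some $q\ge1$. Its critical noise level is*

$$\eta_V=\frac{|V'(1-)|}{|V'(1-)|+|V'(-1+)|}.$$

Thus $\eta_V=1/2$ for the hinge loss. For the least square loss $(1-t)^2$ and the losses $(1-t)_+^q$ with $q>1$, we have $\eta_V=0$.

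Our lower bounds allow more freedom than (2) and (3).

**Definition 3.** *A penalty $\Omega$ is admissible if it is $\lambda\|f\|_K^2$ with $\lambda>0$, or if*

$$\Omega(f)=\min\Big\{\sum_j\lambda_j\alpha_j^2:\ f_\alpha=f\Big\}$$

*for some finite list of centres $y_j\in X$ and weights $\lambda_j>0$. The minimizer of $\mathcal E_z+\Omega$ is denoted by $f_{z,\Omega}$.*

Let $\log^*m$ be the number of times the logarithm must be applied to bring $m$ down to at most $1$. The main results are as follows.

**Theorem 1.1.** *Let $V$ be a normalized loss of polynomial growth and let $\eta_V<\eta<1/2$. There are $c,C>0$, depending on $V,\sigma,\gamma,\eta$, such that the following hold for all large $m$.*

*(i) There is $\rho\in\mathcal P(\gamma,\eta)$ for which, with probability at least $1-m^{-c}$,*

$$\Delta(f_{z,\Omega})\ge\frac{c}{\log^*m}\qquad\text{for every admissible }\Omega.$$

*(ii) For every $\rho\in\mathcal P(\gamma,\eta)$, with probability at least $1-1/m$, there is $\lambda\in\{n^{-4n}:1\le n\le\sqrt{\log m}\}$ for which the solution $f$ of (3) with equally spaced centres satisfies*

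$$\Delta(f)\le\frac{C}{\log^*m}.$$

*The same is true of (2).*

In (i) the centres, their number and their weights may depend on both $\rho$ and $z$. For the least square loss we also find the dependence on the noise.

**Theorem 1.2.** *Let $V(t)=(1-t)^2$ and $1/4\le\eta\le1/2$. Both parts of Theorem 1.1 hold with $1/\log^*m$ replaced by*

$$\frac{\log\min\{(1-2\eta)^{-1},\ \log^*m\}}{\log^*m}. \tag{4}$$

*The constants and the required size of $m$ depend only on $\sigma$ and $\gamma$.*

So the worst-case sample size needed for error $\epsilon$ is a tower of exponentials. Its height has order $\epsilon^{-1}$ in Theorem 1.1, and order $\epsilon^{-1}\log\epsilon^{-1}$ for least squares with no noise condition. The next result shows that the threshold $\eta_V$ is exact.

**Theorem 1.3.** *Let $V$ be a normalized loss and let $\eta\le\eta_V$. For large $m$ there are centres (with repetitions) and a parameter $\lambda$ such that, for every $\rho\in\mathcal P(\gamma,\eta)$, the solution $f$ of (3) satisfies $\Delta(f)\le C(\log m)^{3/2}m^{-1/2}$ with probability at least $1-1/m$.*

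The closest earlier work is of three kinds.

First, there are positive results. Scheme (2) is universally consistent [14], and fast rates are known for separated classes. Pillaud-Vivien, Rudi and Bach [10] prove exponential rates for least squares under bounded noise, assuming that some population ridge solution has the correct sign with a margin. Cabannes and Vigogna [3] prove exponential rates for the hinge loss under noise and minimal mass conditions. Varying widths, as in [18], are outside our scope.

Second, there are negative results. A fixed Gaussian kernel approximates nonsmooth functions slowly [13], but that concerns the surrogate risk and does not bound (1) from below. Convex losses can fail over a fixed class of linear predictors [1, 5, 7], and our three-point configurations follow the idea of those examples. Here the kernel is universal and the hypothesis space is free, so the failure must be produced for all centres and weights at once. We know of no published lower bound of this kind.

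Third, the proof of Theorem 1.1(ii) is an energy increment argument, as in the regularity lemma [8]. Błasiok et al. [2] used such an argument for loss minimization, and Gowers [6] showed that tower growth is necessary in the regularity lemma itself. Without a noise condition, energy increments and the usual comparison inequality lose a square root. Theorem 1.2(ii) avoids this loss by a weighted argument with a logarithmic potential.

Throughout we scale $V$ so that $V(0)=1$. We write $\|\cdot\|$ for the maximum norm on $X$, $\|\cdot\|_I$ for that on $I$, and

$$g(x)=e^{-x^2/(2\sigma^2)},\qquad \overline V(t)=V(t)+V(-t),\qquad V_\eta(t)=(1-\eta)V(t)+\eta V(-t).$$

The positive constants $c,C$ may change from line to line. We use the classical polynomial inequalities of Bernstein, Markov, Chebyshev and Jackson (see [4]).

## 2 The Sample Estimates

An admissible $\Omega$ is the squared norm of a reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle)$. As in [12], we represent the solution through derivatives of the loss. Convexity gives

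$$\overline V(t)\ge c|t|,\qquad \overline V(st)\le2+s\overline V(t)\quad(0\le s\le1). \tag{5}$$

**Theorem 2.1.** *Let $f=f_{z,\Omega}$. Then $\mathcal E_z(f)+\Omega(f)\le1$. There are subgradients $\xi_i\in\partial V(w_if(x_i))$ such that the signed measure $\mu$ which places mass $-w_i\xi_i/(2m)$ at each $x_i$ satisfies*

$$\int h\,d\mu=\langle f,h\rangle,\qquad h\in\mathcal H. \tag{6}$$

*For every $U\subset X$ and every function $h$,*

$$\int_U|h|\,d|\mu|\le1+\int_U\overline V(h)\,d\rho_z. \tag{7}$$

*In particular $|\mu|(X)\le C$. If $\Omega(h)\le1$, then*

$$\Big|\int_Uh\,d\mu\Big|\le2+\int_{X\setminus U}\overline V(h)\,d\rho_z. \tag{8}$$

*Proof.* The first claim follows by comparison with the zero function, and (6) is the optimality condition.

Put $s_i=w_if(x_i)$. Taking $h=f$ in (6) gives $\sum_i\xi_is_i\le0$. Also $\xi_is_i\ge V(s_i)-V(0)\ge-1$. Hence $m^{-1}\sum_{x_i\in U}\xi_is_i\le1$. From $V(\pm t)\ge\xi_i(\pm t-s_i)$ we get $|\xi_it|\le\overline V(t)+\xi_is_i$. Summing this with $t=h(x_i)$ proves (7). Finally, (8) follows from (6) and from (7) applied to $X\setminus U$. ∎

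We need two more lemmas on sampling.

**Lemma 2.1.** *With probability at least $1-1/m$,*

$$\Big|\int G\,d\rho-\int G\,d\rho_z\Big|\le CB\sqrt{\frac{\log m}{m}}$$

*for all $B$ and all $G$ such that $G(\cdot,\pm1)$ have maximum norm and total variation at most $B$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [9], an empirical distribution function deviates from the true one by more than $t$ with probability at most $2e^{-2mt^2}$. Apply this to the real variable $x+2w$ and integrate by parts. ∎

**Lemma 2.2.** *Let $T$ be a polynomial of degree at most $4N$, and let $1\le k\le N$. Suppose that a subset $Y$ of the $160N$ Chebyshev nodes of an interval $I$ contains at least $k$ of any $2k$ consecutive nodes. Then $\|T\|_I\le11^k\max_Y|T|$.*

*Proof.* The cosine substitution turns $T$ into a trigonometric polynomial of degree at most $4N$, and the nodes into a grid of step $\pi/(160N)$. Choose $k$ points of $Y$ within $2k$ steps of a point where $|T|$ is maximal, and interpolate there by an algebraic polynomial in the angle.

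By Bernstein's inequality, the interpolation error at the maximum point is at most $(k\pi/20)^k\|T\|_I/k!\le\|T\|_I/2$. The Lebesgue function at that point is at most

$$\sum_{i=1}^k\frac{(2k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le\frac{(4e)^k}{4}.$$

The claim follows. ∎

## 3 The Approximation Error

We show that every admissible penalty has an effective polynomial degree, wherever its centres lie. Call $\Omega$

- *rich at $n$* if for each polynomial $Q$ with $\deg Q\le n/2$ and $\|Q\|\le e^n$ there is $h$ with $\Omega(h)\le1$ and $\|h-gQ\|\le e^{-n}$;
- *poor at $n$* if for each $f$ with $\Omega(f)\le1$ there is a polynomial $T$ with $\deg T\le4n$ and $\|f/g-T\|\le n^{-n/2}(1+\|T\|)$.

**Theorem 3.1.** *There is $n_*$, depending only on $\sigma$, such that for each $n\ge n_*$ every admissible penalty is rich at $n$ or poor at $n$.*

*Proof.* Write $f=gF$ and $a=\max\{1,\sigma^{-2}\}$. For a coefficient penalty, let $\nu$ be the measure on $[-a,a]$ with mass $g(y_j)^2/\lambda_j$ at $y_j/\sigma^2$. Then

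$$F(x)=\int e^{xt}u(t)\,d\nu(t),\qquad \Omega(f)=\int u^2d\nu,\qquad F^{(s)}(0)=\int t^su\,d\nu. \tag{9}$$

Let $P_r$ be the monic orthogonal polynomials of $\nu$. Once $P_r$ vanishes on the support of $\nu$, continue with $P_{r+1}=tP_r$. Put $\delta_r=\|P_r\|_{L^2(\nu)}$.

The zeros of $P_r$ lie in $[-a,a]$, so its coefficients have absolute sum at most $(1+a)^r$. Minimality of $\delta_{r+1}$ gives $\delta_{r+1}\le a\delta_r$. The recurrence $tP_r=P_{r+1}+b_rP_r+c_rP_{r-1}$ has $|b_r|\le a$ and $0\le c_r\le a^2$. Hence the coefficients of $t^s$ in the basis $(P_r)$ have absolute sum at most $(3a^2)^s$. With $u_r=\int uP_r\,d\nu$ we obtain

$$|F^{(s)}(0)|\le C^s\max_{r\le s}|u_r|,\qquad |u_r|\le C^r\max_{s\le r}|F^{(s)}(0)|. \tag{10}$$

For the Tikhonov penalty put $\delta_n=\lambda^{-1/2}$. In this case (see [15])

$$\Omega(f)=\lambda\sum_{s\ge0}\frac{\sigma^{2s}}{s!}F^{(s)}(0)^2. \tag{11}$$

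We shall also use $|Q^{(s)}(0)|\le s!\,3^{\deg Q}\|Q\|$. This follows from Cauchy's estimate and Bernstein's bound for $Q$ on the unit circle.

*Suppose that $\delta_n\ge n!$.* Let $Q$ be as in the definition of richness. Then $|Q^{(s)}(0)|\le C^n\sqrt{n!}$ for all $s$. For the Tikhonov penalty, $h=gQ$ works by (11).

For a coefficient penalty, define a linear functional on polynomials by $\ell(t^s)=Q^{(s)}(0)$, and take

$$u=\sum_{r\le n}\ell(P_r)P_r/\delta_r^2.$$

We have $|\ell(P_r)|\le C^n\sqrt{n!}$ and $\delta_r\ge a^{-n}n!$ for $r\le n$. Thus $\int u^2d\nu\le C^n/n!\le1$. The function $F$ in (9) has the same derivatives at $0$ as $Q$ up to order $n$. Since $u_r=0$ for $r>n$, (10) gives

$$\|F-Q\|\le\sqrt{n!}\sum_{s>n}\frac{C^s}{s!}\le e^{-n}.$$

So $\Omega$ is rich at $n$.

*Suppose that $\delta_n<n!$.* Let $\Omega(f)\le1$, and let $T$ be the Taylor polynomial of $F$ of degree $4n$. We claim that

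$$|F^{(s)}(0)|\le C^s\sqrt{s!}\;n!\,(1+\|T\|),\qquad s>4n.$$

For the Tikhonov penalty this follows from (11). For a coefficient penalty it follows from (10), because $|u_r|\le\delta_r\le a^rn!$ for $r\ge n$ and $|u_r|\le C^nn!\,\|T\|$ for $r<n$. Since $(4n)!\ge(n!)^4$, summing the Taylor tail gives $\|F-T\|\le C^n(1+\|T\|)/n!$. So $\Omega$ is poor at $n$. ∎

**Corollary 3.1.** *Let $n<m$ be large, and let $\Omega_n$ be the penalty of (2) or (3) with $\lambda=n^{-4n}$. In (3), let the centres be $m$ equally spaced points of $X$, or $n+1$ equally spaced points each repeated at least $\lfloor m/(n+1)\rfloor$ times. Then $\Omega_n$ is rich at $n$, and $h$ can be chosen with $\Omega_n(h)\le n^{-n}$. If $f=gF$ and $\Omega_n(f)\le1$, then*

$$|F^{(s)}(0)|\le C^s\sqrt{s!}\,n^{2n},\qquad \|f\|+\|f'\|\le Cn^{2n}. \tag{12}$$

*Proof.* The list of centres contains $\lfloor m/(n+1)\rfloor$ disjoint arithmetic progressions of $n+1$ terms with step at least $1/(n+1)$. The $n$-th difference of $P_n$ with step $d$ equals $n!\,d^n$. So each progression contains a centre $y$ with $|P_n(y/\sigma^2)|\ge C^{-n}$.

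It follows that $\delta_n^2\ge C^{-n}/\lambda$, which is also true for (2). The penalty is therefore already rich at $n$ for $\lambda=n^{-3n}$, and rescaling gives the first claim. The bounds (12) follow from (9) and (11), as $\nu$ has total mass at most $1/\lambda$. ∎

## 4 The Unfavourable Distributions

The distributions are built from blocks, each responsible for a range of effective degrees. In that range the solution is free to fit an affine function on a very short interval, while surrounding atoms of small mass prevent it from bending there. The affine fit has the wrong sign on part of the interval. About $\log^*m$ ranges cover all degrees up to a constant multiple of $m$. At higher degrees the solution reproduces wrong labels.

Let $V$ and $\eta$ be as in Theorem 1.1. Since $V_\eta'(1-)>0$, we can fix $0<t_1<t_2<1$ such that $V$ is differentiable at $\pm t_1$ and $t_2$, and

$$V_\eta'(t_1)>0>V'(t_2). \tag{13}$$

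We choose constants in the following order: $S$ large, $\zeta$ small, $L$ large, $n_1$ large, $c_0$ small, $c_1$ small. Then $m$ is taken large. In this section $c,C$ do not depend on $n_1,c_0,c_1$. Put $\theta=n_1^{-8q}$ and $\kappa=(1-\gamma)/4$. An atom is *clean* if its label is always $1$, and *noisy* if its label is $-1$ with probability $\eta$.

**Levels.** Put $n_0=1$ and

$$n_{j+1}=\big\lfloor\min\{e^{\sqrt{n_j}},\ n_jm^{1/(16q)},\ c_0m\}\big\rfloor,\qquad j\ge1,$$

stopping at $n_{J+1}=\lfloor c_0m\rfloor$. The first term gives the minimum in all but a bounded number of final steps. Hence $c\log^*m\le J\le C\log^*m$, and $2^j\le\log n_j$ for $j\ge1$.

At level $j\in\{0,\dots,J\}$ write $n=n_j$ and $N=n_{j+1}$. Define positive numbers $\tau,\Lambda,\beta,A,\varepsilon$ by

$$\tau=\frac Nn,\quad \Lambda=N^{1/(100q)},\quad \beta=\min\Big\{\frac1{N^2}+\frac Lm,\ \tau^{-8q}\Big\},\quad \overline V(A)=\frac1\beta,\quad \varepsilon=\frac{\Lambda^8\tau^2}{NA}.$$

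Then $\max\{L/m,N^{-8q}\}\le\beta\le1/N$. Polynomial growth gives $A\ge c\beta^{-1/q}$, and (5) gives $A\le C/\beta$. Therefore

$$c\Lambda^{50}\tau^4\le A\le CN^{8q},\qquad N^{-9q}\le\varepsilon\le C\Lambda^{-42}/N. \tag{14}$$

**Blocks.** A block of level $j$ occupies an open interval $I$ with midpoint $x_0$. It has a noisy atom of mass $\beta$, called a *guard*, at each of the $160N$ Chebyshev nodes of $I$. We use the local coordinate $s=(x-x_0)/\varepsilon$. All other mass in $I$ lies in the *core* $U=\{|s|\le\Lambda\}$.

For each $0\le j\le J$ we place one *simple block* of level $j$. Their intervals are disjoint, lie in $[\gamma,\gamma+\kappa]$ and have lengths $2^{-j-1}\kappa$. The core contains

- a noisy atom of mass $p=p_j$ at $s=0$;
- a clean atom of mass $\zeta p$ at $s=-1$;
- a clean atom of mass $\zeta^2p$ at $s=S$.

Here $p_j=\theta(2^{-j}+2^{j-J}+1/J)$ for $j\ge1$.

We add an atom of mass $\theta$ at $-\gamma$, always labelled $-1$. We also add $\lfloor c_1m\rfloor$ equally spaced noisy atoms of mass $1/m$ in $[1-\kappa,1]$, called *rare atoms*.

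**Forests.** This part is used only for Theorem 1.2, with $V(t)=(1-t)^2$, $q=2$ and $\eta=1/4$. Given an integer $3\le D\le\sqrt J$, put

$$R=\Big\lceil\frac J{\log D}\Big\rceil,\qquad b_d=\frac1{100d},\qquad \pi_d=\frac{b_d-b_{d+1}}{1-b_{d+1}}\ge100b_{d+1}^2.$$

A forest has $R$ roots, of depth $1$ and mass $\theta/R$. A node of depth $d\le D$ and mass $p$ has two children of mass $(1-\pi_d)p/2$. The nodes of any one depth have total mass at least $\theta/2$.

Split the nodes of depth $d\le D$ into $\lceil R/d\rceil$ groups whose sizes differ by at most one. Each group has mass at least $\theta d/(8R)$. In all there are at least $R\log D\ge J$ groups.

Call $j$ a *middle level* if $\min\{j,J-j\}>\frac12\log_2J$. List the groups by increasing depth, and assign them one by one to the even middle levels in increasing order, until these levels run out. Treat a second forest in the same way with the odd middle levels.

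Give the $2R$ roots disjoint intervals of length $\kappa/(2R)$ in $[\gamma+\kappa,\gamma+2\kappa]$. A node of depth $d$ and mass $p$ that has received an interval is realized as follows.

- If it has no level, it becomes one atom of mass $p$ at the midpoint, with $f_\rho=b_d$.
- If it has level $j$, it becomes a *branching block* of level $j$. Its children receive the intervals of length $\varepsilon/\Lambda$ centred at $s=0$ and $s=1$. A clean atom of mass $\pi_dp$ is placed at $s=10(d+1)$.

By induction, the atoms other than guards in the interval of this node have total mass $p$ and mean label $b_d$.

**Sizes.** Every block of level $j\ge1$ satisfies

$$1/|I|\le(\log n)^C,\qquad 1/p\le(\log N)^C, \tag{15}$$

and there are at most $(\log n)^C$ such blocks. Indeed, $2^j\le\log n$ and $n_1\le(1+\log N)^2$. At a middle level we have $d\le j$ and $R\le4^j$. The parent of a branching block has level at most $j-2$, so the block has $|I|\ge n_{j-1}^{-10q}$, where $n_{j-1}\le(1+\log n)^2$.

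In particular $1/|I|\le\Lambda$ at all levels. By (14), no core contains a guard of its own block.

The guards of the simple blocks with $j\ge1$ have total mass at most $C/n_2+CLc_0\le\theta$. At middle levels of the forest construction $\beta\le N^{-8}$, so the guards of branching blocks also have total mass at most $\theta$. At level $0$ we have $\beta=\theta$. Thus the mass outside the core of level $0$ is at most $200n_1\theta$. We choose $p_0\ge1/2$ so that the total mass is one. This defines $\rho$.

**Theorem 4.1.** *With probability at least $1-m^{-c}$, the following hold for every admissible $\Omega$ and $f=f_{z,\Omega}$.*

*(a) If $\Omega$ is poor at $n_1$, then $\Delta(f)\ge c\theta$.*

*(b) If $1\le j\le J$ and $\Omega$ is rich at $n_j$ and poor at $n_{j+1}$, then $\Delta(f)\ge cp_j$. If the forests are present and $j$ is a middle level, then also $\Delta(f)\ge c\theta/R$.*

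*(c) If $\Omega$ is rich at $n_{J+1}$, then $\Delta(f)\ge cc_1$.*

The proof rests on four lemmas. Call a guard *active* if both of its labels have empirical mass at least $\eta\beta/2$. Put $k=\lfloor\frac13\log\Lambda\rfloor$, so that $11^k\le\Lambda$.

**Lemma 4.1.** *With probability at least $1-m^{-c}$ the following hold.*

*(i) At each atom that is neither a guard nor rare, the empirical mass of each label is within a factor $1\pm m^{-1/4}$ of its true mass. The empirical mass outside the core of level $0$ is at most $400n_1\theta$.*

*(ii) In every block, each guard has empirical mass at most $\Lambda\beta$, and any $2k$ consecutive guards include $k$ active ones.*

*(iii) At least $\eta c_1m/3$ rare atoms occur exactly once in the sample, with label $-1$.*

*Proof.* There are at most $(\log m)^C$ atoms in (i), and each nonzero label mass is at least $(\log m)^{-C}$. So (i) follows from Chernoff's bounds.

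The count in (iii) has mean at least $\eta\lfloor c_1m\rfloor/e$ and changes by at most $2$ when one sample changes. McDiarmid's inequality applies.

For (ii), suppose that $k$ given guards are inactive. Choose a deficient label at each. Together these labels have less than half their expected count, an event of probability at most $e^{-k\eta m\beta/8}$. Hence (ii) fails for a given block with probability at most

$$160N\big(e^{-\Lambda m\beta}+8^ke^{-k\eta m\beta/8}\big)\le N^{-m\beta/L}.$$

Here we used $m\beta\ge L$, $k\ge\log N/(400q)$ and that $L$ is large. Either $N\ge m^{1/(16q)}$ or $m\beta\ge\sqrt m$, so the bound is at most $m^{-1/(16q)}$. There are at most $(\log m)^C$ blocks. ∎

From now on the sample has these properties, and $\mu$ is the measure of Theorem 2.1.

**Lemma 4.2.** *If $\Omega$ is poor at $N=n_{j+1}$, then on the core of any block of level $j$, $f$ differs from an affine function by at most $1/\Lambda$.*

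*Proof.* Let $T$ be the polynomial given by poorness. Chebyshev's inequality gives $\|T\|\le(8\Lambda)^{4N}\|T\|_I$. Therefore

$$\|f/g-T\|\le e^{-N}(1+\|T\|_I).$$

At an active guard, $\mathcal E_z(f)\le1$ gives $\overline V(f)\le2/(\eta\beta)$, so $|f|\le CA$ by (5). Lemma 2.2 now yields $\|T\|_I\le C\Lambda A$.

By Bernstein's inequality, $|(gT)''|\le C(N\Lambda)^2\Lambda A$ on the middle half of $I$. Hence on $U$ the function $gT$ differs from its tangent at $x_0$ by at most

$$CN^2\Lambda^5A\varepsilon^2=C\Lambda^{21}\tau^4/A\le C\Lambda^{-29}.$$

Also $\|f-gT\|\le Ce^{-N}\Lambda A\le\Lambda^{-2}$. ∎

**Lemma 4.3.** *If $j\ge1$ and $\Omega$ is rich at $n=n_j$, then every block of level $j$ satisfies*

$$|\mu(U)|\le C/\Lambda,\qquad \Big|\int_Us\,d\mu\Big|\le C/\Lambda.$$

*Proof.* Put $\omega=200q(\log N)/n$. By (15) and $\log N\le\sqrt n$, we have $\omega\le\min\{|I|/4,\Lambda/n\}$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lfloor n/5\rfloor$, and set

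$$\phi(x)=\frac{T_r\big(1+(\omega^2-(x-x_0)^2)/2\big)}{T_r(1+\omega^2/2)}.$$

Then $\phi(x_0)=\|\phi\|=1$. For $|x-x_0|\ge\omega$ we have $|\phi(x)|\le2e^{-r\omega/2}\le2N^{-16q}$.

For $i\in\{0,1\}$ let $Q=\Lambda s^i\phi/g(x_0)$. Its degree is at most $n/2$, and $\|Q\|\le C\Lambda N^{9q}\le e^n$. Let $h$ be given by richness. We estimate $h$ on three regions.

On $U$, Bernstein's inequality gives $\phi g/g(x_0)=1+O(n\Lambda\varepsilon)$. By (14), $h=\Lambda s^i+O(1)$ there.

For $|x-x_0|\ge\omega$ we have $|h|\le2$.

The remaining atoms are guards of the block within distance $\omega$ of $x_0$. There are at most $C(1+N\omega/|I|)\le C\Lambda^2\tau$ of them, with total empirical mass at most $C\Lambda^3\tau\beta$. At each of them

$$|h|\le C\Lambda(1+\omega/\varepsilon)\le CA\Lambda^{-6}/\tau,$$

so $\overline V(h)\le2+C\Lambda^{-6}/(\tau\beta)$ by (5).

Thus $\int_{X\setminus U}\overline V(h)\,d\rho_z\le C$. The lemma follows from (8) and $|\mu|(X)\le C$. ∎

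**Lemma 4.4.** *Suppose that $f$ is within $1/\Lambda$ of an affine function on the core of a simple block, and that $f\ge0$ at the three atoms of the core. Then $\mu(U)\le-cp$ or $\int_Us\,d\mu\le-cp$.*

*Proof.* At a clean atom where $f\ge0$ we have $\xi_i\ge V'(0)$. So $\mu$ is at most $C\zeta p$ at $s=-1$, and at most $C\zeta^2p$ at $s=S$.

If $f(x_0)\ge t_1$, monotonicity of $\partial V$ and Lemma 4.1(i) give $\mu(\{x_0\})\le-pV_\eta'(t_1)/4$. For small $\zeta$ this implies $\mu(U)\le-cp$.

If $f(x_0)<t_1$, then $f(x_0+S\varepsilon)\ge0$ and the affine approximation give

$$f(x_0-\varepsilon)\le t_1(1+1/S)+4/\Lambda\le t_2.$$

Hence $\mu$ is at least $\zeta p|V'(t_2)|/4$ at $s=-1$. Therefore

$$\int_Us\,d\mu\le-\zeta p|V'(t_2)|/4+CS\zeta^2p\le-cp$$

for small $\zeta$. ∎

*Proof of Theorem 4.1(a).* Consider the block of level $0$. We may assume that $f\ge0$ at its three core atoms, since otherwise $\Delta(f)\ge c$. Apply (7) on $X\setminus U$ with the constant function $A/N$. By (5) and Lemma 4.1(i),

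$$|\mu|(X\setminus U)\le CN/A=C\varepsilon\Lambda^{-8}.$$

For $|t|\le a$ put $v(t)=g(x_0)^{-1}\int g(y)e^{(y-x_0)t}\,d\mu(y)$. Uniformly in $t$,

$$v(t)=\mu(U)+O(\varepsilon),\qquad v'(t)=\varepsilon\Big(\int_Us\,d\mu+O(\varepsilon+\Lambda^{-8})\Big).$$

By Lemmas 4.2 and 4.4, $v$ is negative on $[-a,a]$ or decreasing on $[-a,a]$.

By (6), $f$ is the integral of the reproducing kernel of $\mathcal H$ against $\mu$. For a coefficient penalty this kernel is $g(x)g(y)\int e^{(x+y)t}d\nu(t)$. Hence $f(x)$ is a positive multiple of $\bar v(x)$, the mean of $v$ under the probability measure proportional to $e^{(x+x_0)t}d\nu(t)$. The derivative $\bar v'(x)$ is the covariance of $t$ and $v(t)$ under this measure. For the Tikhonov penalty, $f(x)$ is a positive multiple of $\bar v(x)=v(x/\sigma^2)$.

In both cases $\bar v$ is negative or nonincreasing. Since $f(x_0)\ge0$, it is nonincreasing, and $f(-\gamma)\ge0$. The atom at $-\gamma$ is misclassified. ∎

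*Proof of Theorem 4.1(b).* By (15), $1/\Lambda$ is much smaller than $p_j$. Lemmas 4.2–4.4 therefore show that $f<0$ at a core atom of the simple block of level $j$. This gives $\Delta(f)\ge cp_j$.

Now take a branching block of level $j$, depth $d$ and mass $p$. Put

$$b=b_{d+1},\qquad S'=\frac1{10b},\qquad p'=\frac{(1-\pi_d)p}{2}.$$

Write $o$ for any quantity bounded in absolute value by $(\log N)^C/\Lambda$. Since $1/p$, $1/b$ and $S'$ are at most $(\log N)^C$, such quantities are negligible below.

Let $v_0,v_1,v_2$ be the values at $s=0,1,S'$ of the affine function from Lemma 4.2. As $\mathcal E_z(f)\le1$, each child contains a point with $|f|\le C/\sqrt p$. So the $|v_i|$ are at most $(\log N)^C$, and $f=v_i+o$ on child $i$ for $i=0,1$. The guards inside $U$ belong to higher middle levels and have total empirical mass at most $1/N$.

For least squares, $\mu$ places mass $(w_i-f(x_i))/m$ at $x_i$. Its masses on the two children and on the clean atom are therefore

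$$\mu_0=p'(b-v_0)+o,\qquad \mu_1=p'(b-v_1)+o,\qquad \mu_2=\pi_dp(1-v_2)+o.$$

Lemma 4.3 gives $\mu_1=-S'\mu_2+o$ and $\mu_0=(S'-1)\mu_2+o$.

Suppose that $v_0\ge-b$. Then

$$\mu_2\le\frac{2p'b}{S'-1}+o\le20b^2p+o,\qquad v_1=b+\frac{S'\mu_2}{p'}+o\le4b+o.$$

It follows that $v_2=S'v_1-(S'-1)v_0\le1/2+o$. This gives $\mu_2\ge50b^2p+o$, a contradiction.

Hence $v_0<-b$, and $f<0$ on the whole child at $s=0$. That child contributes at least $p'b\ge cp/d$ to (1). The group of level $j$ has mass at least $\theta d/(8R)$, so $\Delta(f)\ge c\theta/R$. ∎

*Proof of Theorem 4.1(c).* Put $n=n_{J+1}$, and let $x^*$ be one of the atoms in Lemma 4.1(iii). Let $\ell$ be the Lagrange polynomial equal to $1$ at $x^*$ and to $0$ at the other rare atoms. Equal spacing gives $\|\ell\|\le C^{c_1m}$. Set

$$Q(x)=m^2(x/x^*)^{\lfloor n/4\rfloor}\ell(x)/g(x^*).$$

We have $|x/x^*|\le4/3$ on $X$, and $|x/x^*|\le(1-2\kappa)/(1-\kappa)$ at every atom that is not rare. If $c_1/c_0$ is small and $m$ is large, then $\deg Q\le n/2$, $\|Q\|\le e^n$, and $|Q|\le1$ at all atoms other than $x^*$.

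Richness and (8) now give $|\mu(\{x^*\})|\le C/m^2$. If $f(x^*)\ge0$, the single label $-1$ at $x^*$ would give $|\mu(\{x^*\})|\ge|V'(0)|/(2m)$. So every such atom is misclassified. ∎

## 5 Proof of the Results

*Proof of Theorem 1.1(i).* Use the distribution of Section 4 without forests. It belongs to $\mathcal P(\gamma,\eta)$.

If $\Omega$ is rich at $n_{J+1}$, apply Theorem 4.1(c). Otherwise, by Theorem 3.1, there is a least $j\in\{0,\dots,J\}$ such that $\Omega$ is poor at $n_{j+1}$. If $j=0$, apply (a). If $j\ge1$, then $\Omega$ is rich at $n_j$, and (b) gives $\Delta(f)\ge c\theta/J$. In every case $\Delta(f)\ge c/\log^*m$. ∎

*Proof of Theorem 1.2(i).* Carry out the construction with noise level $1/4$, and put

$$D=\Big\lfloor\min\Big\{\frac1{200(1-2\eta)},\ \sqrt J\Big\}\Big\rfloor.$$

If $D<3$, then (4) is at most $C/\log^*m$, and the preceding proof suffices.

Otherwise include the forests. Since $b_{D+1}\ge1-2\eta$, the distribution belongs to $\mathcal P(\gamma,\eta)$. Repeat the preceding case distinction. A middle level gives $\Delta(f)\ge c/R\ge c(\log D)/J$. Any other level $j\ge1$ has $p_j\ge\theta/\sqrt J$, and cases (a) and (c) give a constant. Finally, $(\log D)/J$ has the order (4). ∎

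For the upper bounds we work on the event of Lemma 2.1. Let $f_n$ be the solution of (2), or of (3) with equally spaced centres, for $\lambda=n^{-4n}$. The optimal values $\Phi_n=\mathcal E_z(f_n)+\Omega_n(f_n)$ lie in $[0,1]$ and are nonincreasing in $n$. For $n\le\sqrt{\log m}$ we have $n^{2n}=m^{o(1)}$.

*Proof of Theorem 1.1(ii).* Choose $t_0>0$ such that $V$ and $V_\eta$ are strictly decreasing on $(-\infty,t_0]$. For $f=f_n$ put $\tilde f=f_c\max\{f_cf,t_0\}$ on $X_\gamma$, and extend it linearly across the gap. Every $V_{\eta'}$ with $\eta'\le\eta$ is a convex combination of $V$ and $V_\eta$. Hence

$$\mathcal E(f)-\mathcal E(\tilde f)\ge c\Delta(f).$$

By (12), $\tilde f/g$ has maximum norm and Lipschitz constant at most $B=Cn^{2n}$. Put $n'=\lceil e^{n^2}\rceil$, and suppose that $n$ is large and $n'\le\sqrt{\log m}$. Jackson's theorem and Corollary 3.1 give $h$ with $\|h-\tilde f\|\le CB/n'$ and $\Omega_{n'}(h)\le1/n'$. Thus

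$$\Phi_{n'}\le\mathcal E_z(\tilde f)+CB^q/n'\le\mathcal E_z(\tilde f)+e^{-n}.$$

With Lemma 2.1 this yields

$$c\Delta(f_n)\le\Phi_n-\Phi_{n'}+e^{-n}+m^{-1/3}.$$

Starting from a large constant, the step $n\mapsto n'$ can be made at least $c\log^*m$ times below $\sqrt{\log m}$. The right-hand sides have a bounded sum. So one of these $n$ has $\Delta(f_n)\le C/\log^*m$. ∎

*Proof of Theorem 1.2(ii).* Put $\epsilon=1/\log^*m$, and write $E$ for integration against $\rho_X$.

*Step 1: the parameters.* Call $n=2^{2^i}$ *calm* if $\Phi_n-\Phi_{n^2}\le\epsilon^4$. At most $\epsilon^{-4}$ numbers of this form are not calm. Since the objective is quadratic, a calm $n$ satisfies

$$\int(f_n-f_{n^2})^2\,d\rho_z\le\epsilon^4. \tag{16}$$

Let $l_0=\lceil\epsilon^{-4}\rceil$, and let $l_j$ be the least calm number that is at least $\exp(l_{j-1}^3)$. Then $l_j\le\exp\exp\exp l_{j-1}$. So the largest $H$ with $l_H\le\sqrt{\log m}$ satisfies $c/\epsilon\le H\le1/\epsilon$.

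*Step 2: a martingale.* Let $\mathcal F_j$ be the partition of $X$ by the grid $x_*+2^{-l_{j-1}^2}\mathbb Z$. Let $B_j$ be the set of points within $\epsilon^22^{-l_{j-1}^2}$ of this grid. By averaging over $x_*\in[0,1]$, we can fix $x_*$ with

$$\sum_{j=1}^H\rho_X(B_j)\le2\epsilon.$$

Let $M_j$ be the mean of $|f_\rho|$ on the cells of $\mathcal F_j$, with value $1$ on null cells. This is a martingale with values in $[1-2\eta,1]$. For $0<x,y\le2$,

$$\log x-\log y+\frac{y-x}{x}\ge\frac{(y-x)^2}{4x}.$$

Take $x=M_j+\epsilon$ and $y=M_{j+1}+\epsilon$. The linear term has mean zero and the logarithms telescope, so

$$\sum_{j=1}^HE\frac{(M_{j+1}-M_j)^2}{M_j+\epsilon}\le4\log\frac2{1-2\eta+\epsilon}. \tag{17}$$

*Step 3: weighted orthogonality.* Fix $1\le j\le H$, and write $n=l_j$ and $f=f_n$. On $X_\gamma\setminus B_j$ the functions $f_cM_j$ and $1/(M_j+\epsilon)$ have Lipschitz constant at most $C\epsilon^{-3}2^{l_{j-1}^2}$. Extend them to $X$ with the same bounds. Jackson's theorem gives polynomials $P,W$ of degree at most $n$ such that $|gP|\le2$ and $0\le W\le2/\epsilon$ on $X$, and

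$$|gP-f_cM_j|\le\epsilon,\qquad \tfrac12\le W(M_j+\epsilon)\le2\qquad\text{on }X_\gamma\setminus B_j. \tag{18}$$

Put $G=W(f-gP)$. By (12), $f/g$ is within $e^{-n}$ of its Taylor polynomial of degree $n^2/4$. Corollary 3.1 at $n^2$ therefore gives $h$ with $\|h-G\|\le\epsilon$ and $\Omega_{n^2}(h)\le\epsilon^2$. By (6),

$$\Big|\int(w-f_{n^2})h\,d\rho_z\Big|\le\epsilon.$$

Since $\mathcal E_z(f_{n^2})\le1$ and $\int G^2d\rho_z\le C\epsilon^{-2}$, (16) gives $|\int(w-f)G\,d\rho_z|\le C\epsilon$.

By (12) and Markov's inequality, $f$ and $G$ have maximum norms and Lipschitz constants at most $Cn^{2n+3}$. So Lemma 2.1 gives $|E(f_\rho-f)G|\le C\epsilon$. Moreover, $f$ and $G$ vary by at most $\epsilon$ on each cell of $\mathcal F_{j+1}$. With $u=f_cf$ and $b=f_cgP$ we obtain

$$\big|E\,W(M_{j+1}-u)(u-b)\big|\le C\epsilon.$$

Put $\Gamma=(M_{j+1}-u)^2+(u-b)^2$. Expanding $(M_{j+1}-b)^2$ and using (18), we find

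$$E\,W\Gamma\le E\,W(M_{j+1}-b)^2+C\epsilon\le4E\frac{(M_{j+1}-M_j)^2}{M_j+\epsilon}+C\epsilon+\frac{C\rho_X(B_j)}{\epsilon}. \tag{19}$$

*Step 4: the classification error.* Consider a cell of $\mathcal F_{j+1}$ that contains a misclassified point of $X_\gamma$. On this cell $u\le\epsilon$. At its points in $X_\gamma\setminus B_j$,

$$M_{j+1}(M_j+\epsilon)\le(|M_{j+1}-u|+\epsilon)(|u-b|+3\epsilon)\le\Gamma+10\epsilon^2.$$

So $M_{j+1}\le2W\Gamma+10\epsilon$ there. Integrating over all such cells gives

$$\Delta(f)\le2E\,W\Gamma+10\epsilon+\rho_X(B_j).$$

By (17) and (19),

$$\sum_{j=1}^H\Delta(f_{l_j})\le C\log\frac2{1-2\eta+\epsilon}+C.$$

Dividing by $H\ge c\log^*m$ shows that one of these solutions has error at most a constant times (4). ∎

*Proof of Theorem 1.3.* We use the Bernstein–Walsh theorem [16]: a function analytic near a compact set with connected complement is approximated there by polynomials at a geometric rate. Applied to $f_c/g$ on $X_\gamma$, it gives a polynomial $Q$ of degree at most $C\log m$ with $|gQ-f_c|\le1/m$ on $X_\gamma$. By Chebyshev's inequality, $\|Q\|\le m^C$.

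Take $n=\lceil C'\log m\rceil$ with $C'$ large, $\lambda=n^{-4n}$, and the $n+1$ repeated centres of Corollary 3.1. The solution $f$ satisfies $\mathcal E_z(f)\le\mathcal E_z(f_c)+C/m$. So does its truncation $\bar f$ to $[-1,1]$, because truncation does not increase a normalized loss.

The function $f'/g$ is a sum of $n+1$ real exponentials with affine coefficients. Unless it vanishes identically, it has at most $2n+1$ real zeros [11, Part V, Problem 75]. Hence $V(\pm\bar f)$ have total variation at most $Cn$, and Lemma 2.1 gives

$$\mathcal E(\bar f)-\mathcal E(f_c)\le C(\log m)^{3/2}m^{-1/2}.$$

For $\eta'\le\eta\le\eta_V$, the function $V_{\eta'}$ is nonincreasing on $(-\infty,1]$. The difference $V_{\eta'}(0)-V_{\eta'}(1)$ is affine in $\eta'$ and equals $1$ at $\eta'=0$. At $\eta'=\eta$ it is nonnegative, and it is positive there if $\eta<1/2$. So it is at least $c(1-2\eta')$. Therefore $c\Delta(f)\le\mathcal E(\bar f)-\mathcal E(f_c)$. ∎

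**Corollary 5.1.** *The lower bounds of Theorems 1.1 and 1.2 hold, on the same events, for every local minimizer of $\mathcal E_z(f_\alpha)+\lambda\sum_j|\alpha_j|^p$, for all $p>0$, all $\lambda>0$ and all finite lists of centres in $X$.*

*Proof.* If $\alpha=0$, the atom at $-\gamma$ is misclassified. Otherwise discard the centres with $\alpha_j=0$. The optimality condition in the remaining coordinates is that of the admissible penalty with weights $\lambda_j=\lambda p|\alpha_j|^{p-2}/2$. By convexity, $f_\alpha=f_{z,\Omega}$ for this penalty. ∎
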